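\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Bigl\langle #1\Bigr\rangle}
\numberwithin{equation}{section}

\title{A short finite-population proof of the\\ asymptotic formula for prior sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reimherr, Meng and Nicolae measure the impact of a prior by the number of observations that a baseline prior needs in order to match its posterior risk, and their main theorem gives this number asymptotically. We give a shorter proof of both parts of that theorem, with the same rate and over the same asymptotic regime. Once subsample means are centred at the full-sample mean, the leading term of the estimated risk is given exactly, at every subsample size, by the variance formula for simple random sampling. The theorem and its converse then come from a single ratio. No $U$-statistic variance bound or subsequence argument is needed. We state explicitly the moment and averaging conditions that the original proof uses tacitly, verify them for the conjugate models of the original paper, and show that the theorem is false if they are omitted.
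\end{abstract}

\section{Motivation and a First Illustration}\label{s:intro}

To say that a prior is worth twenty observations is to describe its influence in units that every user of statistics understands. Such a statement ought to depend on the data, since a prior centred in the wrong place can do more harm than good. \citet{rmn}, henceforth RMN, proposed a \emph{prior sample size} $M(k)$ with this property. It varies with the likelihood sample size $k$, and it may be negative. Their Theorem~1 reduces $M(k)/k$, for a wide class of models, to an explicit function of the nominal prior size and of one discordance parameter. Our aim is to show that this result rests on little more than a textbook identity from survey sampling.

\subsection{Earlier Work on Prior Sample Size and on Subsampling}

\citet{clarke} and \citet{morita} assign a sample size to a prior by matching it with a posterior built from hypothetical data. RMN match two posteriors instead. \citet{jones} develop this idea conditionally on the observed data, and \citet{das} review the area. The only proof of RMN's theorem that we know is their own. It expands the risk about the population mean, estimates a cross term, and controls the square term by a variance bound for $U$-statistics of growing order. Two arguments by contradiction along subsequences then show that $k+M(k)$ is not too small.

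We keep RMN's plan of expanding the two risks and comparing them, but we centre at the sample mean. The cross term then vanishes and the square term is known exactly. The resulting expansion holds at all subsample sizes at once, so it also does the work of locating $k+M(k)$.

The tools are classical. The variance formula is Theorem~2.2 of \citet{cochran}. Splitting an average over subsamples into an exact linear part and a remainder is the method of \citet{shaowu} for the delete-$d$ jackknife. We bound the remainder by the comparison of sampling with and without replacement due to \citet[Theorem~4]{hoeffding}, using a coupling of the kind found in \citet{luh} and \citet{benhamou}. Both sampling facts are proved below. That a few rare resamples can ruin a resampled second moment is known from the bootstrap \citep{ghosh,shao}, and our first counterexample is in that spirit.

\subsection{What the Normal Model Reveals}

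Let $X_1,\dots,X_n$ be i.i.d.\ $N(\mu,\sigma^2)$ with $\sigma^2$ known, and let $\bar X_n$ and $s^2$ be the sample mean and variance. Compare the prior $N(\mu_m,\sigma^2/m)$ with a flat baseline. RMN estimate the risk at size $j$ by the posterior mean squared error about $\bar X_n$, averaged over all subsamples of size $j$. Given the data, such a subsample is a simple random sample, so its mean has expectation $\bar X_n$ and variance $(1/j-1/n)s^2$. The two estimated risks are therefore exactly
\begin{equation}\label{e:normal}
\hat U_\pi(k)=\frac{\sigma^2}{m+k}+\frac{m^2(\mu_m-\bar X_n)^2+k(1-k/n)s^2}{(m+k)^2},
\qquad
\hat U_b(j)=\frac{\sigma^2+(1-j/n)s^2}{j}.
\end{equation}
All the randomness lies in $\bar X_n$ and $s^2$, neither of which depends on $j$. Put $\Delta=\sqrt m(\mu_m-\mu)/\sigma$ and let $n\to\infty$. Equating $\hat U_\pi(k)$ with $\hat U_b(k+M(k))$ gives
\[
k+M(k)=\frac{2(m+k)^2}{2k+m(1+\Delta^2)} .
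\]
The general proof is this calculation together with one Taylor expansion.

Section~\ref{s:form} fixes notation and Section~\ref{s:th} states the theorem. Section~\ref{s:ex} gives two counterexamples, and Section~\ref{s:disc} discusses the hypotheses. The proof is in Appendices~\ref{a:thm} and~\ref{a:lem}, and Appendix~\ref{a:ver} contains verifications.

\section{Formulating the Estimated Prior Sample Size}\label{s:form}

Let $X_1,\dots,X_n$ be i.i.d.\ from a model with a real parameter $\theta$. Let $\pi$ be the target prior, $\pi_b$ the baseline prior, and $\hat\theta_n$ the baseline posterior mean given all the data. For a subsample $S\subseteq\{1,\dots,n\}$, write $E_S$ and $V_S$ for the posterior mean and variance of $\theta$ given $(X_i)_{i\in S}$, under the prior being considered. Put
\[
D_S=V_S+(E_S-\hat\theta_n)^2 .
\]
Angle brackets denote the average over all $\binom nj$ subsamples of a given size $j$. The \emph{estimated risk} at size $j$ is $\av{D_S}$, written $\hat U_\pi(j)$ under $\pi$ and $\hat U_b(j)$ under $\pi_b$. It is interpolated linearly between integers, and we give it the value $+\infty$ wherever it is undefined. The prior sample size $M(k)=kR(k)$, which may depend on the data, is the shift that matches $\hat U_b(k+M(k))$ with $\hat U_\pi(k)$.

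\section{The Asymptotic Formula and Its Underpinning}\label{s:th}

Throughout, $k$ and $m$ tend to infinity with $n$, $k=O(n^{1/2})$, and $r=m/k$ is bounded away from zero and infinity. This is RMN's regime, and the following are their three assumptions.

\begin{assumption}\label{a1}
There are variables $T_i=T(X_i)$ with mean $\mu$ and variance $\sigma^2$, a prior centre $\mu_m$, a twice differentiable $u$, a differentiable $v>0$ and an integer $k^*\ge1$ such that, for any subsample $S$ of size $j\ge k^*$,
\[
E_S=u(t_S)+O_p(l^{-1}),\qquad V_S=\frac{v(t_S)}{l}+O_p(l^{-2}),\qquad
t_S=\frac{a\mu_m+j\bar T_S}{l},\qquad l=a+j .
\]
Here $\bar T_S$ is the mean of $T_i$ over $S$, with $a=m$ under $\pi$ and $a=0$ under $\pi_b$.
\end{assumption}

\begin{assumption}\label{a2}
For a fixed real $\Delta$, $\mu_m=\mu+\Delta\sigma/\sqrt m+O_p(m^{-1})$.
\end{assumption}

\begin{assumption}\label{a3}
Almost surely, (i) both estimated risks tend to zero as their argument tends to infinity, and (ii) $\hat U_b$ is positive at any finite stopping time.
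\end{assumption}

RMN apply (ii) in the limit $n\to\infty$, to keep $\hat U_b$ away from zero at bounded sizes. We use Assumption~\ref{a3} only in the same way, in the form
\begin{equation}\label{e:pos}
1/\hat U_b(j)=O_p(1)\quad\text{for each fixed integer } j\ge0 .
\end{equation}
Appendix~\ref{a:ver} shows that \eqref{e:pos} also follows when (ii) is read for each $n$ separately.

The $O_p$ terms of Assumption~\ref{a1} need an interpretation, because they are to be averaged over subsamples and then evaluated at the random size $k+M(k)$. We use the target prior only at $j=k$, and the baseline at $k^*\le j\le n$. For the baseline, a statement $Y_j=O_p(b_j)$ will mean $\max_j|Y_j|/b_j=O_p(1)$. Fix $\epsilon>0$ with $u$ and $v$ defined on $[\mu-\epsilon,\mu+\epsilon]$. Call $S$ \emph{central} if $|t_S-\mu|\le\epsilon$, and \emph{outlying} otherwise. Put
\[
\rho_S=\{E_S-u(t_S)\}^2+|V_S-v(t_S)/l|\quad\text{for central }S,\qquad \rho_S=0\quad\text{for outlying }S.
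\]
We read Assumption~\ref{a1} as including the following conditions, all used tacitly in RMN's proof (see Section~\ref{s:added}).
\begin{description}
\item[(C1)] $T_1$ has a finite fourth moment.
\item[(C2)] The remainders keep their order on averaging over central subsamples: $\av{\rho_S}=O_p(l^{-2})$.
\item[(C3)] Outlying subsamples are negligible: $\av{D_S\,1\{S\text{ outlying}\}}=O_p(l^{-3/2})$.
\end{description}

\begin{theorem}[RMN, Theorem 1]\label{t:main}
Let $v_0=v(\mu)$, $\tau=u'(\mu)^2\sigma^2$, $c=\tau/(v_0+\tau)$ and
\[
R_r(\Delta^2)=r\left(1-\frac{c(1+r)(\Delta^2-1)}{1+r+cr(\Delta^2-1)}\right).
\]
\begin{description}
\item[(A)] Under Assumption~\ref{a1}, read with (C1)--(C3), and Assumption~\ref{a2}, every $M(k)=kR(k)$ with
\begin{equation}\label{e:R}
R(k)=R_r(\Delta^2)+O_p(k^{-1/2})
\end{equation}
satisfies
\begin{equation}\label{e:match}
\frac{\hat U_\pi(k)}{\hat U_b(k+M(k))}=1+O_p(k^{-1/2}).
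\end{equation}
\item[(B)] If Assumption~\ref{a3} also holds, then \eqref{e:R} and \eqref{e:match} are equivalent.
\end{description}
\end{theorem}

\section{Two Cautionary Illustrations}\label{s:ex}

The examples below play no part in the proof. They show that part (A) fails if Assumption~\ref{a1} is read one subsample at a time and with only two moments.

\subsection*{Example 1: One Subsample Dominates the Risk}

Let the $X_i$ be exponential with rate $\lambda$, whose true value is $1$, and take
\[
\theta=g(\lambda)=\cosh\sqrt\lambda=\sum_{p\ge0}\frac{\lambda^p}{(2p)!}.
\]
The function $g$ is increasing and convex, and $g$ and all its derivatives lie between $0$ and $e^\lambda$. Give $\lambda$ the target prior $\Gamma(m,m)$ and the baseline $1/\lambda$, with $m=k=\lfloor n^{1/4}\rfloor$. Then $T_i=X_i$, $\mu_m=\mu=1$ and $\Delta=0$. Under either prior the posterior law of $\lambda$ is that of $G/t_S$, where $G\sim\Gamma(l,l)$. All posterior moments of $\theta$ are finite, since $g(\lambda)\le e^{\sqrt\lambda}$.

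The first three moments of $G-1$ are $0$, $1/l$ and $2/l^2$. Also $\E\{(G-1)^4e^{4G}\}=O(l^{-2})$, by the Cauchy--Schwarz inequality. Expand $g(G/t)$ and $\{g(G/t)-g(1/t)\}^2$ about $G=1$ with fourth-order remainders. For $k^*$ large enough this gives Assumption~\ref{a1} with $u(t)=g(1/t)$ and $v(t)=g'(1/t)^2/t^2$, uniformly for $|t_S-1|\le1/2$. Thus (C1) and (C2) hold as well.

Under $\pi$ we always have $t_S\ge1/2$, so $\hat U_\pi(k)\le2\E e^{4G}+2\hat\theta_n^2=O_p(1)$. Under $\pi_b$, let $j$ be of order $k$ and let $S$ index the $j$ smallest observations. Then $t_S=O_p(j/n)=O_p(n^{-3/4})$, and Jensen's inequality gives
\[
E_S\ge g(1/t_S)\ge\tfrac12\exp(t_S^{-1/2})\ge\exp(n^{1/3})
\]
with probability tending to one. This subsample has weight at least $n^{-j}=\exp\{-O(n^{1/4}\log n)\}$, so $\hat U_b(j)\to\infty$ in probability. For $M(k)=kR_r(0)$, the ratio in \eqref{e:match} therefore tends to $0$.

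\subsection*{Example 2: A Finite Variance Does Not Give the Rate}

Take the $N(\theta,1)$ model with target prior $N(0,1/m)$, a flat baseline and $m=k=\lfloor n^{1/2}\rfloor$. Alter the model only at the true value $\theta=0$, making $X_i$ symmetric there with $\Pr(|X_i|>x)=x^{-5/2}$ for $x\ge1$. No posterior changes, so Assumption~\ref{a1} holds with $u(t)=t$, $v=1$ and zero remainders. Here $\sigma^2=5$, $\Delta=0$ and $1+R_r(0)=24/7$. The formulas \eqref{e:normal} hold with $1$ in place of $\sigma^2$, and for $M(k)=kR_r(0)$ they give
\[
\frac{\hat U_\pi(k)}{\hat U_b(k+M(k))}=\frac67\cdot\frac{2+s^2}{1+s^2}+O_p(k^{-1})
=1-\frac{s^2-5}{7(1+s^2)}+O_p(k^{-1}).
\]
Since $\Pr(X_i^2>y)=y^{-5/4}$, the variable $n^{1/5}(s^2-5)$ has a nondegenerate stable limit \citep[Section XVII.5]{feller}. The error is thus of exact order $n^{-1/5}$, whereas \eqref{e:match} asserts $O_p(n^{-1/4})$.

\section{Discussion}\label{s:disc}

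\subsection{Do (C1)--(C3) ask for more than the original proof does?}\label{s:added}

They are absent from RMN's statement, but their proof relies on each of them. The variance bound in the proof of their Lemma~1 involves the kurtosis of $T_1$, which is (C1). The same proof averages its remainders over all subsamples and keeps their orders; (C2) and (C3) are the parts of this step that concern central and outlying subsamples. The proof of their theorem then evaluates the expansion at $k+M(k)$, which is random and, in part (B), unrestricted. That is the uniformity in $j$.

Moreover, (C3) cannot be relaxed without losing the risk expansions. Equation \eqref{e:central} below does not use (C3), and it shows that, given (C1) and (C2), condition (C3) is \emph{equivalent} to the conclusion of our Lemma~\ref{l1}. At sizes $O(n^{1/2})$ that conclusion is RMN's Lemma~1.

\subsection{Limitations}

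We have not proved the theorem under the weakest literal reading of Assumption~\ref{a1}; by Section~\ref{s:ex} it is false under that reading. We do not claim that four is the smallest sufficient moment. Like the original proof, ours is confined to i.i.d.\ data and quadratic loss.

\appendix

\section{Proof of Theorem~\ref{t:main}}\label{a:thm}

We use the following expansions, which are proved in Appendix~\ref{a:lem}.

\begin{lemma}\label{l1}
Under the hypotheses of Theorem~\ref{t:main}(A),
\begin{align}
k\hat U_\pi(k)&=\alpha+O_p(k^{-1/2}),\qquad \alpha=\frac{v_0}{1+r}+\frac{\tau(1+r\Delta^2)}{(1+r)^2},\label{e:target}\\
j\hat U_b(j)&=v_0+\tau(1-j/n)+O_p(j^{-1/2}),\qquad\text{uniformly in real }j\in[k^*,n].\label{e:base}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $I=k+M(k)$ and $\beta=v_0+\tau$. Then
\[
\frac\beta\alpha=\frac{(1+r)^2}{1+r+cr(\Delta^2-1)}=1+R_r(\Delta^2),
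\]
and this is bounded away from zero and infinity because $\alpha$ is. Write $A\asymp B$ if $A/B$ is bounded away from zero and infinity in probability. If $I\asymp k$, then $I/n=O_p(k^{-1})$, and Lemma~\ref{l1} gives
\[
\frac{\hat U_\pi(k)}{\hat U_b(I)}=\frac{\alpha I}{\beta k}\{1+O_p(k^{-1/2})\}
=\frac{1+R(k)}{1+R_r(\Delta^2)}\{1+O_p(k^{-1/2})\}.
\]
So \eqref{e:R} and \eqref{e:match} are equivalent whenever $I\asymp k$. Since \eqref{e:R} implies $I\asymp k$, part (A) follows.

For (B), suppose that \eqref{e:match} holds. Then $\hat U_b(I)\asymp1/k$ by \eqref{e:target}, so $I\to\infty$ in probability by \eqref{e:pos}. Now \eqref{e:base} places $I\hat U_b(I)$ in $[v_0/2,2\beta]$ with probability tending to one. Hence $I\asymp k$ again.
\end{proof}

\section{Proof of Lemma~\ref{l1}}\label{a:lem}

We treat both priors together, with $j$ an integer. Put $y_i=T_i-\bar T_n$ and $d=\sqrt m(\mu_m-\bar T_n)$, where $\bar T_n$ is the full-sample mean, and let
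\[
z_S=t_S-\bar T_n=\frac1l\Bigl(\sqrt a\,d+\sum_{i\in S}y_i\Bigr),\qquad
s^2=\frac1{n-1}\sum_{i=1}^ny_i^2,\qquad q=\frac1n\sum_{i=1}^ny_i^4 .
\]
By Assumption~\ref{a2}, (C1) and $m/n=O(k^{-1})$,
\begin{equation}\label{e:dsq}
d=\sigma\Delta+O_p(k^{-1/2}),\qquad s^2=\sigma^2+O_p(n^{-1/2}),\qquad q=O_p(1).
\end{equation}

\paragraph{Sampling moments.}
For any data set,
\[
\Av{\sum_{i\in S}y_i}=0,\qquad
\Av{\Bigl(\sum_{i\in S}y_i\Bigr)^2}=j(1-j/n)s^2,\qquad
\Av{\Bigl(\sum_{i\in S}y_i\Bigr)^4}\le3j^2q .
\]
The identities hold because the $y_i$ sum to zero: one draw has mean square $(n-1)s^2/n$, and two distinct draws have mean product $-s^2/n$. For the inequality, let $W$ be the sum of $j$ draws with replacement, and enlarge the set of drawn indices at random to a set $S$ of size $j$. By symmetry, $S$ is uniform and $\E(W\mid S)=\sum_{i\in S}y_i$. Jensen's inequality bounds the left side by $\E W^4\le jq+3j(j-1)q$. Consequently
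\begin{equation}\label{e:mom}
\av{z_S^2}=\frac{ad^2+j(1-j/n)s^2}{l^2},\qquad \av{z_S^4}=O_p(l^{-2}).
\end{equation}

\paragraph{Linearization.}
Let $w_S=(l^{-2}+z_S^4+\rho_S)^{1/4}$, so that $\av{w_S^4}=O_p(l^{-2})$ by \eqref{e:mom} and (C2). Write $\lesssim$ for an inequality up to an $O_p(1)$ factor that depends on neither $S$ nor $j$. Since $l=O(n)$, we have $|t_S-\mu|\le|z_S|+|\bar T_n-\mu|\lesssim w_S$. Assumption~\ref{a1} for the full sample gives $\hat\theta_n=u(\mu)+u'(\mu)(\bar T_n-\mu)+O_p(n^{-1})$. For central $S$, expanding $v$ and $u$ about $\mu$ therefore yields
\[
|V_S-v_0/l|\lesssim w_S^3+w_S^4,\qquad |E_S-\hat\theta_n-u'(\mu)z_S|\lesssim w_S^2 .
\]
For outlying $S$ we have $1\lesssim w_S$, so $v_0/l+u'(\mu)^2z_S^2\lesssim w_S^2\lesssim w_S^3$. In both cases
\[
\bigl|D_S\,1\{S\text{ central}\}-v_0/l-u'(\mu)^2z_S^2\bigr|\lesssim w_S^3+w_S^4 .
\]
Averaging, and using $\av{w_S^3}\le\av{w_S^4}^{3/4}$ and \eqref{e:mom}, we obtain
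\begin{equation}\label{e:central}
\av{D_S\,1\{S\text{ central}\}}=\frac{v_0}{l}+u'(\mu)^2\,\frac{ad^2+j(1-j/n)s^2}{l^2}+O_p(l^{-3/2}).
\end{equation}
By (C3), the same expansion holds for $\av{D_S}$. Now insert \eqref{e:dsq}. The case $(a,j)=(m,k)$ is \eqref{e:target}, and the case $a=0$ is \eqref{e:base} at integers. Linear interpolation changes $1/j$ by $O(j^{-2})$, so \eqref{e:base} holds for real $j$ too. \qed

\section{Verifying the Conditions}\label{a:ver}

\subsection*{The Conjugate Models}

RMN work out the normal, exponential (by rate and by mean), Bernoulli, Poisson and geometric models. In each, $T_i=X_i$ has all moments. Their closed forms for $E_S$ and $V_S$ give $\rho_S\le Cl^{-2}$ with a constant $C$, once $\epsilon$ is small. This verifies (C1) and (C2).

By \eqref{e:mom} and Markov's inequality, the fraction of outlying subsamples is $O_p(l^{-2})$. H\"older's inequality thus gives (C3) whenever $\av{D_S^4}=O_p(1)$. In the Bernoulli and geometric models, $D_S\le1$. In the others, the closed forms give $D_S^4\le C\{1+\hat\theta_n^8+\phi(t_S)\}$, where $\phi(t)=t^{-8}$ for the exponential rate and $\phi(t)=t^8$ otherwise. By convexity, $\phi(t_S)\le\phi(\mu_m)+\phi(\bar T_S)$.

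Take $k^*=9$. Since $\bar T_S$ is the average of the means of the nine-element subsets of $S$, Jensen's inequality bounds $\av{\phi(\bar T_S)}$, for all $j\ge9$, by its value at $j=9$. That value has a finite expectation which does not depend on $n$. Hence (C3) holds, uniformly in $j$.

\subsection*{Positivity at Fixed Sizes}

We show that \eqref{e:pos} holds even if Assumption~\ref{a3}(ii) is taken to say only that $\hat U_b(j)>0$ for each $n$. For disjoint subsamples $S$ and $S'$ of the fixed size $j$,
\[
D_S+D_{S'}\ge h:=\min\bigl\{1,\;V_S+V_{S'}+\tfrac12(E_S-E_{S'})^2\bigr\},
\]
where $h=1$ if a posterior moment is undefined. So $2\hat U_b(j)$ is at least the average of $h$ over all such pairs. An average of a fixed bounded function of i.i.d.\ variables over all tuples of distinct indices converges in probability to its expectation \citep[Chapter~3]{lee}. It therefore suffices to show that $\E h>0$.

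If $\E h=0$, then by independence the baseline posterior given $j$ observations is almost surely one fixed point mass. Further updating leaves it unchanged, so $\hat\theta_n$ is that point and $\hat U_b(j)=0$, contrary to Assumption~\ref{a3}(ii).

\begin{thebibliography}{99}

\bibitem[Ben-Hamou et~al.(2018)]{benhamou}
Ben-Hamou, A., Peres, Y. and Salez, J. (2018) Weighted sampling without replacement. \emph{Braz. J. Probab. Statist.}, \textbf{32}, 657--669.

\bibitem[Clarke(1996)]{clarke}
Clarke, B. (1996) Implications of reference priors for prior information and for sample size. \emph{J. Am. Statist. Ass.}, \textbf{91}, 173--184.

\bibitem[Cochran(1977)]{cochran}
Cochran, W. G. (1977) \emph{Sampling Techniques}, 3rd edn. New York: Wiley.

\bibitem[Das et~al.(2026)]{das}
Das, S., Cao, F. and Chen, Y. (2026) Measuring prior impact through effective sample size. arXiv:2612.21125.

\bibitem[Feller(1971)]{feller}
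Feller, W. (1971) \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd edn. New York: Wiley.

\bibitem[Ghosh et~al.(1984)]{ghosh}
Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984) A note on bootstrapping the sample median. \emph{Ann. Statist.}, \textbf{12}, 1130--1135.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. \emph{J. Am. Statist. Ass.}, \textbf{58}, 13--30.

\bibitem[Jones et~al.(2022)]{jones}
Jones, D. E., Trangucci, R. N. and Chen, Y. (2022) Quantifying observed prior impact. \emph{Bayesian Anal.}, \textbf{17}, 737--764.

\bibitem[Lee(1990)]{lee}
Lee, A. J. (1990) \emph{$U$-Statistics: Theory and Practice}. New York: Dekker.

\bibitem[Luh and Pippenger(2011)]{luh}
Luh, K. J. and Pippenger, N. (2011) Martingale couplings and bounds on the tails of probability distributions. arXiv:1107.1533.

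\bibitem[Morita et~al.(2008)]{morita}
Morita, S., Thall, P. F. and M\"uller, P. (2008) Determining the effective sample size of a parametric prior. \emph{Biometrics}, \textbf{64}, 595--602.

\bibitem[Reimherr et~al.(2021)]{rmn}
Reimherr, M., Meng, X.-L. and Nicolae, D. L. (2021) Prior sample size extensions for assessing prior impact and prior--likelihood discordance. \emph{J. R. Statist. Soc.} B, \textbf{83}, 413--437. arXiv:1406.5958.

\bibitem[Shao(1988)]{shao}
Shao, J. (1988) A note on bootstrap variance estimation. Technical Report 88-29, Department of Statistics, Purdue University.

\bibitem[Shao and Wu(1989)]{shaowu}
Shao, J. and Wu, C. F. J. (1989) A general theory for jackknife variance estimation. \emph{Ann. Statist.}, \textbf{17}, 1176--1197.

\end{thebibliography}

\end{document}
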